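\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PLS}{\textsf{PLS}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}

\begin{document}
\title{Constant Redundancy Can Keep the Mean Queueing Delay\\ of Large Data Centers Bounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the trade-off between storage redundancy and mean queueing delay in a large, heavily loaded storage system with Poisson requests and unit-mean exponential read times. Let $r>1$ be the redundancy factor, $k$ the number of packets per content, and $\rho<1$ the load. Using MDS codes of unequal lengths and a static priority rule, we achieve a mean queueing delay of at most $300/(r-1)$, a bound that depends on neither $\rho$ nor $k$. The design needs known request rates, $(1-\rho)^{-1-o(1)}$ servers for fixed $r$ and $k$, and sufficiently many contents. Conversely, for equally popular contents and $\rho$ close to one, every code and scheduler has delay at least $1/(40(r-1))$, even if the code is nonlinear and mixes contents. In the same regime and for $r\ge1+1/k$, the best replication scheme that keeps the packets of a content on distinct servers has delay $\Theta(\log(2k)/(r-1))$. Codes thus reduce the optimal queueing delay by a factor of $\Theta(\log 2k)$.
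\end{abstract}

\section{Introduction}
A data center can shorten its read queues in two ways. It can leave part of its service capacity unused, or it can store extra data, so that each request has more servers to choose from. Huang, Pawar, Zhang and Ramchandran \cite{huang} asked what role the second resource, redundancy, fundamentally plays in latency. For one content made of two packets, they showed that a code lowers the delay of replication by up to $17\%$. They also stressed that a data center can afford only a bounded redundancy factor, and they left the case of many contents open.

This leads us to ask for \emph{the smallest queueing delay that a given redundancy factor allows}, when there are many contents and the code, the placement and the scheduler may all be chosen freely. In the fixed-redundancy designs analyzed so far, the delay diverges as the load $\rho$ tends to one. It grows like $1/(1-\rho)$ on a fixed set of servers, and like $\log\frac1{1-\rho}$ under random placement on many servers \cite{hvh}. We show that in a large system it need not grow at all.

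A small example shows the idea. Arrange $24$ servers in $3$ rows and $8$ columns, and let every content have two packets. Store $80\%$ of the contents on columns with a $(3,2)$ maximum distance separable (MDS) code, and the other $20\%$ on rows with an $(8,2)$ code. The redundancy factor is $2$, as it would be with a $(4,2)$ code throughout. A server turns to its row only when its column has no work for it. The column queues stay short because they carry only part of the load. The row requests pick up what the columns leave unused, and one such request can protect any of eight servers from idling. We repeat this step in further dimensions, giving ever longer codes to ever smaller shares of the traffic, so that the total storage converges.

The obstacle is that the service left over for a high level is bursty, and depends on the whole history of the levels below it. Our main tool is an inequality that bounds this burstiness by the mean backlog of the lower levels. It reduces the analysis to a recursion on a single number.

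Let $W$ be the mean time until the last read of a request begins. In the Poisson and exponential model of Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\item For every $k$, $r>1$ and $\rho<1$, and any known popularities, a system with enough servers and contents achieves $W\le300/(r-1)$ (Theorem~\ref{thm:upper}).
\item For equal popularities and $\rho$ close to one, no code and scheduler achieves $W<1/(40(r-1))$. As $\rho\to1$, the number of servers in our design is nearly the least that permits bounded delay (Theorem~\ref{thm:lower}).
\item In that regime, for $r\ge1+1/k$, the optimum over replication schemes that stripe each content on distinct servers is $\Theta(\log(2k)/(r-1))$ (Theorem~\ref{thm:rep}).
\end{itemize}

\paragraph*{Related Work}
The model of \cite{huang} was extended to general $k$ in \cite{mds}. A delay--storage trade-off for MDS codes with cancelled requests appears in \cite{joshi}, and \cite{survey} surveys the area. For many contents, \cite{li} shows in a mean-field limit that coding outperforms replication under queue-based load balancing. The closest result to ours is that of Hellemans and Van Houdt \cite{hvh}. If a request uses the $k$ least loaded of $rk$ random servers, the mean-field waiting time of a packet is asymptotic to $\frac1{r-1}\ln\frac1{1-\rho}$. For $k=1$ they show that a random number of choices with mean $r$ gives the same asymptotics. We remove the logarithm, and prove that the remaining factor is optimal over all codes. Tsitsiklis and Xu obtain logarithmic delay from a fraction of fully flexible service \cite{tx12}, and vanishing delay at fixed load when the number of replicas grows faster than the logarithm of the system size \cite{tx17}. Both require unbounded redundancy.

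Several ingredients are borrowed. A product construction in which each stage sees independent copies of the previous stage goes back to Elias \cite{elias}. Irregular degrees are a standard way to approach capacity with erasure codes \cite{luby}. Priority for less flexible requests is studied in \cite{lrf}. The analysis uses Loynes' construction \cite{loynes}, a quadratic drift argument in the manner of Kingman \cite{kingman}, and the Harris inequality \cite{lp}.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:scheme} describes the design. Section~\ref{sec:analysis} bounds its delay. Section~\ref{sec:limits} compares it with all other codes and with replication, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}
There are $n$ identical storage units (SUs) and $C$ contents. A packet is an element of a finite alphabet $\mathbb F$. The contents $X_1,\dots,X_C$ are independent and uniform on $\mathbb F^k$. SU $i$ stores a string $Y_i$ of at most $rkC/n$ packets, which may be any function of all the contents. We call $r>1$ the \emph{redundancy factor}.

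Requests for the contents arrive as independent Poisson processes with rates $\lambda_c$, and join a queue at a central dispatcher. The system starts empty. We write
\[
\lambda=\sum_c\lambda_c,\qquad \rho=\frac{k\lambda}{n}\in(0,1),\qquad \eps=1-\rho,\qquad \alpha=r-1 .
\]
In one \emph{read}, an SU $i$ delivers to one request one packet, which may be any function of $Y_i$. An SU performs one read at a time, and reads are not interrupted. Read times are independent and exponential with mean one. The dispatcher chooses the reads. It may use the past of the system and may leave SUs idle, but it does not see the values of the data. The packets delivered to a request must determine its content. A \emph{design} is a choice of the $Y_i$ and of the dispatching rule.

A request is \emph{waiting} until the dispatcher starts its last read and removes it from the queue. If $N(t)$ requests are waiting at time $t$, the \emph{mean queueing delay} is, in accordance with Little's law,
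\[
W=\limsup_{t\to\infty}\frac1{\lambda t}\int_0^t\E N(\tau)\,d\tau .
\]
When each request makes exactly $k$ reads, as in our designs, the mean time to complete a request lies between $W+1$ and $W+\sum_{j\le k}1/j$.

A design is \emph{simple} if each stored packet depends on a single content, each SU holds at most one packet of any content, and a request is sent only to SUs that hold a packet of its content, at most once to each. A \emph{replication design} is a simple design whose stored packets are uncoded. Different packets may have different numbers of copies. The coded and uncoded systems of \cite{huang} are simple designs with $C=1$.

We give each SU an independent Poisson clock of rate one, and let a read end at the first \emph{tick} after it begins. By memorylessness this does not change the model.

\section{Storage and scheduling schemes}\label{sec:scheme}
\subsection{Layered storage}
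The design is built from \emph{groups}. A group $g$ is a set of at least $k$ SUs, together with a \emph{level} and a request rate $\lambda_g$. Each content is encoded by an $(n,k)$ MDS code and assigned to a group, and SU $i$ stores the $i$th coded packet if it belongs to that group. Any $k$ SUs of the group can then serve a request. To match the rates exactly, a few contents are assigned to several groups and their requests are split at random.

For the coded system, the SUs are the points of a grid $[m_1]\times\dots\times[m_L]$, and the groups of level $\ell$ are the lines in direction $\ell$. We choose $1=u_0>u_1>\dots>u_L>0$ and give each line of level $\ell$ the rate $m_\ell(u_{\ell-1}-u_\ell)/k$. Thus $u_\ell$ is the fraction of the capacity that the first $\ell$ levels leave unused.

\subsection{Priority-by-Level Scheduling (\PLS)}
A waiting request is \emph{available} to SU $i$ if its group contains $i$ and it has not yet been sent to $i$.

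\begin{algorithm}[H]
\caption{Priority-by-Level Scheduling (\PLS)}
\begin{algorithmic}[1]
\STATE At each tick of SU $i$, find the lowest level that has a request available to $i$.
\STATE Start a read at $i$ for the oldest such request of that level. If this is its $k$th read, remove it from the queue.
\STATE If no request is available, leave $i$ idle until its next tick.
\end{algorithmic}
\end{algorithm}
For an idle SU, the next tick is supplied by an exponential timer. Because reads start only at ticks, a level has no effect on the levels below it.

\section{Analyzing the \PLS{} algorithm}\label{sec:analysis}
\subsection{The system evolution}
We build the system one level at a time. A \emph{block} is a system of $n$ SUs and groups, run by \PLS, whose groups, levels and rates are invariant under a transitive family of permutations of the SUs. We track four quantities:
\begin{itemize}
\item the \emph{spare fraction} $u=1-\frac kn\sum_g\lambda_g$, assumed positive;
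\item the \emph{excess storage} $\sigma=\frac1n\sum_g\lambda_g(|g|-k)$;
\item the \emph{delay cost} $D=\sup_t\frac kn\E N(t)$;
\item a \emph{backlog bound} $B$, meaning that the expected number of reads still to be started is at most $nB$ at all times.
\end{itemize}
The \emph{trivial block} has one SU and no groups, so that $u=1$ and $\sigma=D=B=0$.

To add a level, take $m>k$ independent copies of a block and choose $0<u'<u$. For each SU of the block, its $m$ copies form a new group, or line, with rate $m(u-u')/k$ and a level above all existing ones. The result is a block with spare fraction $u'$, and $\sigma$ increases by $(u-u')(m-k)/k$.

\begin{lemma}\label{lem:step}
Adding a level increases each of $D$ and $B$ by at most
\begin{equation}\label{eq:step}
w=(1+B)\max\Big\{\frac{ku}{mu'},\ \frac{k}{m-k}\Big\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The proof is given in Appendix A.
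\end{IEEEproof}
The spare fractions enter (\ref{eq:step}) only through the ratio $u/u'$. A line of length $m$ can therefore halve the unused capacity at a cost of order $(1+B)k/(m-k)$, however little capacity was left.

\subsection{Performance of \PLS}
\begin{theorem}\label{thm:upper}
For every $k\ge1$, $r>1$ and $\rho\in(0,1)$ there is an integer $n_0$ with the following property. Let $n$ be a multiple of $n_0$, let $C\ge54n^2/(r-1)$, and let $\mathbb F$ be a field with at least $n$ elements. For any request rates with load $\rho$, there is a simple design, consisting of layered storage and \PLS, with
\[
W\le\frac{300}{r-1}.
\]
For fixed $k$ and $r$, one can take $n_0\le(1-\rho)^{-1-o(1)}$ as $\rho\to1$.
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix B.
\end{IEEEproof}
Any fixed storage overhead therefore suffices to keep the mean delay bounded. The bound is an average over all requests, and requests of high levels wait longer. Appendix B also gives a variant with a larger $n_0$ in which, in addition, \emph{every} content has mean queueing delay $O(\log\frac1{1-\rho})$ as $\rho\to1$ with $k$ and $r$ fixed.

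\section{Comparison with other designs}\label{sec:limits}
\subsection{Arbitrary codes}
\begin{theorem}\label{thm:lower}
Let all contents be equally popular, and let $n$ and $C$ be arbitrary.
\begin{enumerate}
\item[(a)] Let $P_T$ be a Poisson variable with mean $T>0$. Every design satisfies
\begin{equation}\label{eq:converse}
\rho W\ge\E(P_T-r\rho T)^+-\eps(T+1).
\end{equation}
In particular, if $\eps\le\min\{\alpha,1/\alpha\}/540$, then $W\ge\dfrac1{40(r-1)}$.
\item[(b)] Every design satisfies $W\ge\dfrac{k+1}{2n\eps}-\dfrac1\rho$.
\item[(c)] Every simple design that places each content on at most $m$ SUs satisfies
\[
W\ge\frac km\Big(\frac{1}{2\ln r}\ln\frac{r-1}{r\eps}-1\Big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix C.
\end{IEEEproof}
By Part (a) and Theorem~\ref{thm:upper}, the optimal delay of a large system near full load is $\Theta(1/(r-1))$ for equal popularities, uniformly in $k$ and $r$. Coding across contents can improve only the constant. Part (b) shows that bounded delay needs $\Omega(1/(1-\rho))$ servers. Part (c) shows that the usual practice of giving every content an $(rk,k)$ code has unbounded delay as $\rho\to1$, under any placement and scheduler.

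\subsection{Replication}
\begin{theorem}\label{thm:rep}
There are absolute constants $c_1,c_2>0$ such that the following hold for all $k\ge1$ and $r\ge1+1/k$.
\begin{enumerate}
\item[(a)] There is $\rho_0(r,k)<1$ such that, for equally popular contents and $\rho\ge\rho_0(r,k)$, every replication design has $W\ge c_1\ln(2k)/(r-1)$.
\item[(b)] For each $\rho<1$ there is an $n$ such that, for all large enough $C$ and any request rates with load $\rho$, some replication design has $W\le c_2\ln(2k)/(r-1)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The proof is given in Appendix D.
\end{IEEEproof}
This separates two effects. Unequal redundancy combined with priorities removes the dependence on the load, with or without codes. Codes remove the remaining factor $\log 2k$, which replication pays because a request must wait for the least accessible of $k$ specific packets.

\section{Conclusion}\label{sec:conclusion}
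In a large storage system with Poisson requests and exponential reads, spare storage can take the place of spare service capacity. For equally popular contents near full load, the best mean queueing delay is of order $1/(r-1)$ with codes and, when $r\ge1+1/k$, of order $\log(2k)/(r-1)$ with replication. Our upper and lower constants are far apart, so the results do not tell at which loads layering begins to pay in practice. Sharp constants, general read-time distributions, and popularities that change over time remain open.

\section*{Appendix A -- Proof of Lemma~\ref{lem:step}}
\emph{Step 1: monotonicity.} Describe the state of \PLS{} by the set $\mathcal P$ of pairs $(j,i)$ such that request $j$ is available to SU $i$. An arrival to group $g$ inserts $|g|$ pairs. A tick of $i$ first deletes the pair $(j,i)$ of highest priority, if there is one. It then deletes all pairs of any request that has at most $|g|-k$ pairs left, where $g$ is the group of that request.

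Priority is a fixed total order on the requests. So if $\mathcal P\subseteq\mathcal P'$, the pair first deleted from $\mathcal P'$ is either absent from $\mathcal P$ or deleted from $\mathcal P$ as well. The second deletion and the arrivals also preserve inclusion. Since a tick shrinks the state and an arrival enlarges it, \emph{adding ticks, deleting arrivals or shrinking the initial state can only shrink all later states}.

\emph{Step 2: the unused ticks of the old block.} Extend the clocks and the arrival processes to the whole time axis. Run the old block from the empty state on the inputs in $(\tau,t)$, and let $\chi_i^\tau(t)$ be the indicator that no request is then available to $i$. By Step 1, $\chi_i^\tau(t)$ decreases to a limit $\chi_i(t)$ as $\tau\to-\infty$. The process $\chi_i$ is stationary, increasing in the ticks and decreasing in the arrivals.

By symmetry, $a(t)=\E\chi_i^0(t)$ does not depend on $i$. By time $t$, the block started at time $0$ has had $nt$ ticks and a demand of $n(1-u)t$ reads in expectation. The expected number of these reads that have not started is between $0$ and $nB$. Counting the ticks that start no read gives
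\begin{equation}\label{eq:conserve}
ut\le\int_0^ta(\tau)\,d\tau\le ut+B .
\end{equation}
As $a$ decreases to $\E\chi_i(0)$, it follows that $\E\chi_i(t)=u$.

Call a tick of $i$ at time $\tau$ \emph{spare} if $\chi_i(\tau)=1$, and let $O_i(t)$ count the spare ticks of $i$ in $(0,t)$. We have $\chi_i(t)\le\chi_i^\tau(t)$, and $\chi_i^\tau(t)$ is independent of the inputs up to time $\tau$. Summing over the ticks $\tau\in(0,t)$ of $i$,
\[
\E[O_i(t)\chi_i(t)]\le\E\sum_{\tau}\chi_i(\tau)\chi_i^\tau(t)=\int_0^tu\,a(t-\tau)\,d\tau .
\]
Since $\E O_i(t)=ut$, inequality (\ref{eq:conserve}) yields
\begin{equation}\label{eq:burst}
\Cov\big(O_i(t),\chi_i(t)\big)\le uB .
\end{equation}

\emph{Step 3: one new line.} Fix a new line, with SUs $1,\dots,m$ and request rate $\nu=m(u-u')/k$. Under \PLS{} it may use the ticks with $\chi_i^0(\tau)=1$, and these include the spare ticks. By Step 1 it suffices to bound its queue when it starts empty at time $0$ and uses only the spare ticks.

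Let $q_i$ be the number of requests of the line that are available to $i$. By induction on the events, these are the $q_i$ most recent arrivals. The $y$th most recent request, while it waits, has been sent exactly to the SUs with $q_i<y$, and it leaves when there are $k$ of them. The vector $q$ therefore evolves as follows.
\begin{itemize}
\item An arrival adds one to every coordinate.
\item A spare tick of $i$ replaces $q_i$ by $(q_i-1)^+$. Every coordinate that then exceeds the $k$th smallest is lowered to that value.
\end{itemize}
The number $Q$ of waiting requests is both the $k$th smallest and the largest coordinate. Let $Z$ be the sum of the $k$ smallest coordinates, and $V$ the sum of their squares. Then
\begin{equation}\label{eq:sum}
\sum_iq_i=Z+(m-k)Q,\qquad 0\le Z\le kQ .
\end{equation}
If $q_i>0$, a spare tick of $i$ changes the multiset of the $k$ smallest coordinates by replacing one entry equal to $q_i$ by $q_i-1$. It thus changes $V$ by $1-2q_i$. If $q_i=0$, it changes nothing.

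\emph{Step 4: correlation.} Both maps above are nonexpansive in the maximum norm, and a spare tick moves $q$ by at most one in that norm. Hence $y$ additional spare ticks in $(0,t)$ lower $q_i(t)$ by at most $y$.

The SUs of the line lie in different copies of the old block. Fix the arrivals to the line and the inputs of all copies except the one that contains $i$. Adding ticks or deleting arrivals in this copy enlarges the set of spare ticks of $i$, and does not affect those of the other SUs of the line. So $q_i(t)+O_i(t)$, like $\chi_i(t)$, is increasing in the ticks and decreasing in the arrivals of this copy.

The Harris inequality \cite[Theorem 20.4]{lp} states that two square-integrable functions of a Poisson process have nonnegative covariance if both are increasing in the points inside a given set and decreasing in the points outside it. Since $\chi_i(t)$ is independent of the inputs that we fixed, it gives $\Cov(q_i(t)+O_i(t),\chi_i(t))\ge0$. Together with (\ref{eq:burst}),
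\begin{equation}\label{eq:key}
\E[q_i(t)\chi_i(t)]\ge u\,\E q_i(t)-uB .
\end{equation}

\emph{Step 5: drift.} An arrival increases $V$ by $2Z+k$, and the spare ticks of $i$ have intensity $\chi_i(t)$. Using $k\nu\le mu$, then (\ref{eq:key}) and (\ref{eq:sum}),
\begin{align*}
\frac12\frac{d}{dt}\E V&\le\nu\,\E Z+mu-\sum_i\E[q_i\chi_i]\\
&\le mu(1+B)+(\nu-u)\E Z-u(m-k)\E Q\\
&\le mu(1+B)-\kappa\,\E Q,
\end{align*}
where $\kappa=u(m-k)-k(\nu-u)^+=\min\{u(m-k),\,mu'\}$.

The inputs of the line are stationary and it starts empty, so $\E Q(t)$ is nondecreasing by Step 1. As $\E V(t)$ stays nonnegative, we must have $\E Q(t)\le mu(1+B)/\kappa$ for all $t$. This says that $\frac km\E Q(t)\le w$. There is one new line per $m$ SUs, and it has at most $kQ$ reads still to start. The old levels are unaffected, so both claims follow. \hfill\IEEEQED

\section*{Appendix B -- Proof of Theorem~\ref{thm:upper}}
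We first show how to drive the spare fraction to zero, and then how to place the contents.

\begin{lemma}\label{lem:ladder}
Take a block with spare fraction $u$ and backlog bound $B$, an integer $h\ge1$, and $\eta>0$. By adding levels, one can make the spare fraction at most $\eta$ while increasing $\sigma$ by at most $38uh$ and $D$ by at most $2(1+B)/h$. For fixed $k$ and $h$, the number of SUs is multiplied by at most $\eta^{-1-o(1)}$ as $\eta\to0$.
\end{lemma}
\begin{IEEEproof}
Assume $u>\eta$. Let $F_0=0$, $F_1=F_2=1,\dots$ be the Fibonacci numbers. The $\ell$th new level divides the spare fraction by $t_\ell=2^{F_\ell}$ and has length $m_\ell=kh2^\ell t_\ell$. We stop at the first level $L$ at which the spare fraction is at most $\eta$, and reduce $t_L$ to the least power of two for which this holds.

Since $t_\ell\ge2$, the maximum in (\ref{eq:step}) equals $2^{-\ell}/h$. So level $\ell$ multiplies $1+B$ by at most $1+2^{-\ell}/h$, and the increments $w$ add up to at most $(1+B)(e^{1/h}-1)\le2(1+B)/h$.

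Because $F_1+\dots+F_{\ell-1}=F_{\ell+1}-1$, level $\ell$ increases $\sigma$ by at most
\[
\frac{u}{t_1\cdots t_{\ell-1}}\,h2^\ell t_\ell\le uh\,2^{\ell+1-F_{\ell-1}} .
\]
The last factors sum to $4+4+8+8+8+4+1+2^{-4}+2^{-11}+\dots<38$.

Finally, $L=O(\log\log(1/\eta))$ and $\prod_\ell t_\ell\le2/\eta$. Hence $\prod_\ell m_\ell\le(kh)^L2^{L(L+1)/2}\cdot2/\eta=\eta^{-1-o(1)}$.
\end{IEEEproof}

\begin{lemma}\label{lem:place}
Suppose a block has $n$ SUs, $G$ groups, load $\rho'=1-u\ge\max\{\rho,0.9\}$ and $\sigma\le4\alpha/5$. Let $C\ge18nG/(\alpha k)$. For any request rates with load $\rho$, the contents can be assigned to the groups so that each SU stores at most $rkC/n$ packets and $W\le10D/9$.
\end{lemma}
\begin{IEEEproof}
Let $\pi_g=k\lambda_g/(n\rho')$ be the share of group $g$ in the traffic of the block. Consider the polytope of all $x_{cg}\ge0$ with
\[
\sum_gx_{cg}=1,\qquad\sum_c\lambda_cx_{cg}=\lambda\pi_g,\qquad\sum_cx_{cg}=C\pi_g
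\]
for all $c$ and $g$. It contains the point $x_{cg}=\pi_g$. Take a vertex. It has at most $C+2G$ nonzero coordinates, so at most $2G$ contents have more than one. Assign $c$ to the groups with $x_{cg}>0$, and direct each of its requests to $g$ with probability $x_{cg}$.

By symmetry, $\sum_{g\ni i}\pi_g=\frac1n\sum_g\pi_g|g|=\frac kn(1+\sigma/\rho')$. The number of packets at SU $i$ is therefore at most
\[
C\sum_{g\ni i}\pi_g+2G\le\frac{kC}n\Big(1+\frac{8\alpha}9+\frac\alpha9\Big)=\frac{rkC}{n}.
\]

The groups now receive independent Poisson streams of rates $(\rho/\rho')\lambda_g$. Add independent fictitious requests to raise these rates to $\lambda_g$. Each request is then real with probability $\rho/\rho'$, independently of the evolution. So the expected number of real waiting requests is at most $(\rho/\rho')nD/k=\lambda D/\rho'$. By monotonicity this remains true when the fictitious requests are deleted.
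\end{IEEEproof}

Now put $\beta=\alpha/50$ and $\eta=\min\{\eps,0.1\}$. In each of three cases we build a block with spare fraction at most $\eta$, with $\sigma\le40\beta=4\alpha/5$, and with $D\le5/\beta$.

\emph{Case 1: $\beta\ge1$.} Apply Lemma~\ref{lem:ladder} to the trivial block with $h=\lfloor\beta\rfloor$. Then $\sigma\le38\beta$ and $D\le4/\beta$.

\emph{Case 2: $1/(2k)\le\beta<1$.} Add to the trivial block a level with $m=k+\lceil k\beta\rceil$ and $u'=\beta$. This gives $\sigma\le2\beta$ and, by Lemma~\ref{lem:step}, $B,D\le1/\beta$. Lemma~\ref{lem:ladder} with $h=1$ then gives $\sigma\le40\beta$ and $D\le1/\beta+2(1+1/\beta)\le5/\beta$.

\emph{Case 3: $\beta<1/(2k)$.} Start with $k$ SUs that form one group, with spare fraction $u=2k\beta$. The number of requests available to each SU is an $M/M/1$ queue with load $1-u$. So we may take $1+B=1/u$, and we have $\sigma=0$ and $D\le k/u=1/(2\beta)$. Add a level with $m=k+1$ and $u'=\beta$. Then $w\le2k/u=1/\beta$, so that $\sigma\le2\beta$ and both $D$ and $1+B$ are at most $3/(2\beta)$. Lemma~\ref{lem:ladder} with $h=1$ gives $\sigma\le40\beta$ and $D\le9/(2\beta)$.

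Let $n_0$ be the size of this block. Lemma~\ref{lem:ladder} gives the stated bound on $n_0$. A disjoint union of $n/n_0$ copies is a block with the same parameters. A level of length $m$ has $n/m$ groups. At most two levels precede those of Lemma~\ref{lem:ladder}, and the latter have $m_\ell\ge k2^\ell$, so $G\le3n/k$. Lemma~\ref{lem:place} applies and gives $W\le50/(9\beta)\le300/\alpha$. An $(n,k)$ Reed--Solomon code over $\mathbb F$ supplies the coded packets. \hfill\IEEEQED

\emph{A variant that protects every content.} In Lemma~\ref{lem:ladder}, take instead $L=\lceil\log_4(u/\eta)\rceil$, $t_\ell=4$ and $m_\ell=4kh\max\{2^\ell,\lfloor4^\ell/L\rfloor\}$. The bound on $D$ is unchanged, and $\sigma$ grows by at most $16uh\sum_{\ell\le L}(2^{-\ell}+1/L)\le32uh$. Level $\ell$ now has load $3u4^{-\ell}$ and increment $w\le2e(1+B)L4^{-\ell}/h$. Its mean queueing delay is at most $w$ divided by its load, which is $O(L)=O(\log(1/\eps))$ for fixed $k$ and $r$.

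\section*{Appendix C -- Proof of Theorem~\ref{thm:lower}}
We may assume $W<\infty$. Then there are times $t_j\to\infty$ with $\E N(t_j)/t_j\to0$. For a process $A$, write $\langle A\rangle=\limsup_jt_j^{-1}\int_0^{t_j}\E A(t)\,dt$.

Let $J(t)$ be the number of idle SUs. Every request needs at least $k$ reads, so the expected number of reads completed by time $t$ is at least $n\rho t-k\E N(t)-n$. It also equals $\int_0^t(n-\E J(\tau))\,d\tau$. This and the definition of $W$ give, for each fixed $T\ge0$,
\begin{equation}\label{eq:avg}
\langle J\rangle\le n\eps,\qquad\langle kN(\cdot+T)\rangle\le n\rho W .
\end{equation}
For a window $(t,t+T]$, let $R_i$ be the number of ticks of SU $i$ in it. The SU starts at most $R_i$ reads in the window, or $R_i+1$ if it is idle at time $t$.

\emph{Part (a).} Measure entropy in packets. For a fixed set $S$ of SUs, put $I_c(S)=I(X_c;Y_S)$, where $Y_S=(Y_i)_{i\in S}$. Independence of the contents gives
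\begin{equation}\label{eq:info}
\sum_cI_c(S)\le I(X_1,\dots,X_C;Y_S)\le|S|\,\frac{rkC}{n} .
\end{equation}
A request for $c$ must make at least $H(X_c\mid Y_S)=k-I_c(S)$ reads outside $S$, because these reads and $Y_S$ determine $X_c$.

This holds for every $S$, so we may choose $S=\{i:R_i>r\rho T\}$. Let $j$ range over the requests that arrive in the window, and let $c_j$ be their contents. Each of them has started all its reads by time $t+T$ or is still waiting. Thus
\[
\sum_j\big(k-I_{c_j}(S)\big)\le kN(t+T)+\sum_{i\notin S}R_i+J(t).
\]
The set $S$ is independent of the arrivals, and the $c_j$ are uniform. By (\ref{eq:info}), the left side has mean at least $n\rho T-r\rho T\,\E|S|$. Therefore
\[
k\E N(t+T)\ge\E\sum_{i\in S}(R_i-r\rho T)-n\eps T-\E J(t).
\]
The first term on the right is $n\E(P_T-r\rho T)^+$. Averaging over $t$ and using (\ref{eq:avg}) proves (\ref{eq:converse}).

If $\alpha\ge1/8$, take $T=1/(2r)$. Then $(P_T-rT)^+\ge P_T/2$, whose mean is $1/(4r)\ge1/(36\alpha)$.

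If $\alpha<1/8$, take $T=\lceil1/(32\alpha^2)\rceil$, so that $y=\alpha\sqrt T\in[0.176,0.217]$. For integer $T$, Stirling's bound gives $\E(P_T-T)^+=T\,\PP(P_T=T)\ge\sqrt T/e$. Hence $\E(P_T-rT)^+\ge(y/e-y^2)/\alpha\ge1/(36\alpha)$.

In both cases the assumption on $\eps$ gives $\eps(T+1)\le1/(360\alpha)$, and so $W\ge1/(40\alpha)$.

\emph{Part (b).} Sum, over all requests, the positive part of $k$ minus the number of completed reads. The sum is at most $kN(t)+n$. It rises by $k$ at each arrival and falls by at most one at each tick. It therefore dominates the length of a single-server queue with service rate $n$ and Poisson batches of size $k$, whose stationary mean is $\rho(k+1)/(2\eps)$. Now use (\ref{eq:avg}).

\emph{Part (c).} Let $d_i$ count the read in progress at SU $i$, if any, and the waiting requests that may still be sent to $i$. Then $\sum_id_i\le n+mN$. Only an arrival can raise $d_i$, and it does so by one. The rate of such arrivals is at most $(\lambda/C)(rkC/n)\le r$. When $i$ is busy, completions lower $d_i$ by one at rate one.

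Put $z=r^{-2}$ and $f=\frac1n\sum_iz^{d_i}$, which lies in $[0,1]$. Dispatching decisions cannot decrease $f$, so
\[
1\ge\E f(t)-f(0)\ge\Big(\frac1z-1\Big)\int_0^t\Big[(1-rz)\E f(\tau)-\frac{\E J(\tau)}n\Big]d\tau .
\]
By (\ref{eq:avg}), $\langle f\rangle\le r\eps/(r-1)$ and $\langle\frac1n\sum_id_i\rangle\le1+mW/k$. Jensen's inequality gives $z^{1+mW/k}\le r\eps/(r-1)$, which is the claim. \hfill\IEEEQED

\section*{Appendix D -- Proof of Theorem~\ref{thm:rep}}
\emph{Part (a).} We keep the notation of Appendix C. Theorem~\ref{thm:lower}(a) covers all $k$ below any absolute constant, so we assume that $k$ is large.

\emph{Case 1: $\alpha\ge1/16$.} At least half of the contents have at most $2rk$ stored packets. At most $J(t)rkC/n$ contents have a packet on an SU that is idle at time $t$. Consider a content of the first kind whose SUs are all busy at time $t$, and put $T=(\ln k)/(4r)$.

At least $k/2$ of its packets have at most $4r$ copies. For each of these, the probability that none of its SUs ticks in the window is at least $1/k$. These events are independent, because the sets of SUs are disjoint. With probability at least $1-e^{-1/2}>1/3$, some packet thus cannot be read in the window, and all new requests for the content are still waiting at time $t+T$. Hence
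\[
\E N(t+T)\ge\frac{\lambda T}3\Big(\frac12-\frac{rk\,\E J(t)}n\Big).
\]
If $\eps\le1/(4rk)$, then (\ref{eq:avg}) gives $W\ge(\ln k)/(48r)$. This suffices, as $r\le17\alpha$.

\emph{Case 2: $1/k\le\alpha<1/16$.} Put
\[
T=\frac{\ln k}{256\alpha^2},\qquad U=\{i:R_i\le(1-4\alpha)T\},\qquad\delta=\PP(i\in U).
\]
We first bound $\delta$. Let $T'=(1-8\alpha)T$. By Chebyshev's inequality, $\PP(P_{T'}\le(1-4\alpha)T)\ge1-16/\ln k\ge1/2$. The relative entropy of $P_{T'}$ with respect to $P_T$ is at most $(T-T')^2/T=\frac14\ln k$. The data-processing inequality gives $\frac12\ln(1/\delta)-\ln2\le\frac14\ln k$, that is, $\delta\ge1/(4\sqrt k)$.

For a request $j$ that arrives in the window, let $K_j$ count the packets of its content that have a single copy, with that copy in $U$. At least a fraction $1-\alpha$ of all packets have a single copy, so $\E K_j\ge(1-\alpha)k\delta$. Given the content, $K_j$ is binomial with at most $k$ trials and success probability $\delta$. For large $k$,
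\[
\E(K_j-2k\delta)^+\le\E\,2^{K_j-2k\delta}\le(e/4)^{k\delta}\le\delta\le\alpha k\delta .
\]
Request $j$ needs $K_j$ reads in $U$. Separating the requests that are still waiting at time $t+T$ gives
\[
\sum_jK_j\le\sum_{i\in U}R_i+J(t)+2k\delta N(t+T)+\sum_j(K_j-2k\delta)^+ .
\]
Take expectations, average over $t$, and divide by $n\delta$. We obtain
\[
\rho(1-\alpha)T\le(1-4\alpha)T+\eps/\delta+2\rho W+\rho\alpha T .
\]
So $2W\ge(2\alpha-\eps)T-\eps/\delta$. If $\eps$ is small in terms of $r$ and $k$, then $W\ge\alpha T/2=(\ln k)/(512\alpha)$.

\emph{Part (b).} We build a block for one-packet contents and use $k$ copies of it, with the same placement and the same requests. Each copy stores one of the $k$ packets of every content. A request waits until every copy has served it, so we need a first level whose waiting time has a light tail.

Put $\beta=\alpha/50$ and $u=\min\{\beta,1\}/(2k)$. If $\beta<1$, let $b=\beta$ and $\varphi(x)=(1-b)x+bx^2$. Otherwise let $b=\lfloor\beta\rfloor$ and $\varphi(x)=x^{1+b}$. The first level has $M$ SUs and total rate $M(1-u)$. The group of a request is the set of SUs obtained in $d$ independent uniform draws, where $d$ has generating function $\varphi$. This is a block with $\sigma\le\beta$. The groups contained in a given set of $j$ SUs have total rate $M(1-u)\varphi(j/M)$.

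Under \PLS, the waiting requests of this level form the redundancy system of \cite{gardner}. Its product form gives the list $(g_1,\dots,g_N)$ of their groups, oldest first, the stationary weight $\prod_j\lambda_{g_j}/|g_1\cup\dots\cup g_j|$. The sum of all the weights is
\begin{equation}\label{eq:xi}
\Xi=\int_{\mathbb R_+^M}\exp\Big(-\sum_iv_i+\sum_g\lambda_g\min_{i\in g}v_i\Big)dv .
\end{equation}
To check this, expand the exponential of the second sum, and write each minimum as $\int_0^\infty\mathbf 1\{\min_{i\in g}v_i>y\}\,dy$. After ordering the variables as $y_1>\dots>y_N>y_{N+1}=0$ and integrating over $v$, a list contributes $\prod_j\lambda_{g_j}$ times the integral of $\exp(-\sum_j|g_1\cup\dots\cup g_j|(y_j-y_{j+1}))$. This is its weight.

Let $\Delta_j$ be the length of the set of $y>0$ that are exceeded by exactly $j$ coordinates of $v$. The exponent in (\ref{eq:xi}) is $-\sum_{j=1}^M\gamma_j\Delta_j$, where
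\[
\gamma_j=M\psi(j/M),\qquad\psi(x)=x-(1-u)\varphi(x)\ge ux .
\]
Thus $\Xi<\infty$ and the level is positive recurrent. Let $v$ be a random vector with density proportional to the integrand. Then the $\Delta_j$ are independent exponentials with rates $\gamma_j$, and the order of the coordinates is uniform and independent of them.

Let $N_g$ and $\omega_g$ be the stationary queue length and waiting time of group $g$. Its requests leave in order, and their waits do not depend on later arrivals. The distributional Little's law \cite{ks} therefore gives $\E z^{N_g}=\E\exp(-\lambda_g(1-z)\omega_g)$ for $z\in[0,1]$. The left side is also obtained by replacing $\lambda_g$ with $z\lambda_g$ in (\ref{eq:xi}) and dividing by $\Xi$. Hence $\omega_g$ has the law of $\min_{i\in g}v_i$. The wait $\omega$ of a typical request thus has the law of $\sum_{j\ge\theta}\Delta_j$, where $\theta$ is independent of the $\Delta_j$ and $\PP(\theta\le j)=\varphi(j/M)$.

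Define $\Lambda=\int_0^\infty\min\{1,k\PP(\omega>y)\}\,dy$. By monotonicity, waits from an empty start are stochastically at most $\omega$. By a union bound, the expected number of first-level requests that are waiting in at least one of the $k$ copies never exceeds $M\Lambda$. In particular, $\Lambda$ is a backlog bound for each copy.

To bound $\Lambda$, let $\varphi(x_0)=1/k$ and $A=\sum_{j>Mx_0}\Delta_j$. Then
\[
\Lambda\le\E A+k\,\E(\omega-\E A)^+\le\sum_{j>Mx_0}\frac1{\gamma_j}+k\sqrt{\operatorname{Var}A}+k\sum_{j\le Mx_0}\frac{\varphi(j/M)}{\gamma_j}.
\]
Since $\operatorname{Var}A\le1/(Mu^2x_0^2)$, the right side converges as $M\to\infty$ to
\[
\int_0^1\frac{\min\{1,k\varphi(x)\}}{\psi(x)}\,dx\le\frac1b\int_0^1\frac{\min\{1/y,k\}}{1-(1-u)y}\,dy\le\frac2b\Big(2+\ln\frac ku\Big).
\]
For $\beta<1$, the first inequality follows from $\varphi(x)\le x$ and $\psi(x)\ge bx(1-(1-u)x)$. For $\beta\ge1$, it follows by substituting $y=x^b$. The second follows by splitting the integral at $1/2$. Now $b\ge\beta/2$, and $\alpha\ge1/k$ implies $u\ge1/(100k^2)$. We can therefore fix $M$ so that $\Lambda=O(\ln(2k)/\alpha)$, with an absolute constant.

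Finally, apply Lemma~\ref{lem:ladder} for one-packet contents, with $h=k\lceil\beta\rceil$ and $\eta=\min\{\eps,0.1\}$. Since $uh\le\beta$, we get $\sigma\le39\beta\le4\alpha/5$. Summing the queues of the new levels over the $k$ copies, the delay cost of the whole system is at most
\[
\Lambda+k\cdot\frac{2(1+\Lambda)}h\le3\Lambda+\frac2\beta=O\Big(\frac{\ln2k}\alpha\Big).
\]
Place the contents in each copy by Lemma~\ref{lem:place}, again for one-packet contents. A copy has $n/k$ SUs and load $\rho$, so each SU stores at most $rkC/n$ uncoded packets. The comparison with fictitious requests in that lemma applies to all copies at once, and bounds $W$ by $10/9$ times the delay cost. \hfill\IEEEQED

\end{document}
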